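\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\dL}{d_{\mathsf L}}
\newcommand{\LCS}{\operatorname{LCS}}

\begin{document}

\title{List Decoding of Insertions and Deletions:\\ A Short Proof of a Corrected Johnson-like Bound, and Counterexamples to the Original}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wachter-Zeh stated a Johnson-like bound on the number of codewords of a $q$-ary code of length $n$ within Levenshtein distance $\tau$ of a word of length $N$. We show that this bound is false for every $q\ge2$, so it has no proof at full strength. We give a short, self-contained proof of the corrected bound of Hayashi and Yasunaga, and deduce the original bound, unchanged, whenever $N-n\ge\tau/q$. Conversely, for every rational $\rho$ with $-1\le\rho<\sqrt{1+1/q}-1$, we construct binary codes with $N-n=\rho\tau$ that satisfy all hypotheses of the original bound and have exponentially large lists. For each larger $\rho$, the original bound holds once $\tau/n$ is small enough.
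\end{abstract}

\section{Introduction}\label{sec:intro}
Insertions and deletions model a loss of synchronization, and codes against them go back to Levenshtein~\cite{Lev}. A code of minimum Levenshtein distance $d$ corrects fewer than $d/2$ such errors uniquely. For a larger radius $\tau$, a decoder may have to return a list, and it can be efficient only if the list is short. In the Hamming metric, Johnson's bound~\cite{Joh} controls the list size through the minimum distance.

The main theorem of Wachter-Zeh~\cite{WZ}, recalled below as Claim~\ref{claim}, asserts an analogue for the Levenshtein metric. Hayashi and Yasunaga~\cite{HY} found a flaw in its proof, left open whether the flaw can be repaired, and proved a different bound.

The aim of this paper is a simple proof of Claim~\ref{claim}. This aim cannot be met in full, because \emph{the claim is false}: it already fails for the ternary code of all words of length two (Example~\ref{ex}). We prove the following instead. Here $q$ is the alphabet size, $n$ is the code length, $N$ is the received length, $\Delta=N-n$, and
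\[
\rho_q\triangleq\sqrt{1+1/q}-1 .
\]
\begin{itemize}
\item A single application of the Cauchy--Schwarz inequality gives a corrected bound over any alphabet (Theorem~\ref{thm:upper}).
\item This bound implies Claim~\ref{claim} when $\Delta\ge\tau/q$, and the alphabet-free version of the claim when $\Delta\ge0$. It also implies the claim for any fixed ratio $\Delta/\tau>\rho_q$ if $\tau/n$ is small enough (Corollary~\ref{cor:true}).
\item For every $q\ge2$ and every rational ratio $\Delta/\tau\in[-1,\rho_q)$, there are binary codes with lists of size $2^{\Omega(n)}$ where the claim promises $O(1)$ (Corollary~\ref{cor:false}). This includes deletions only, and it includes $N=n$.
\end{itemize}
For $\rho_q\le\Delta/\tau<1/q$, we do not decide the claim when the sufficient condition~\eqref{eq:suff} below fails.

Theorem~\ref{thm:upper} is essentially \cite[Lemma~1]{HY}, which was proved there by summing the costs of edit sequences. Our proof uses the sets of positions of the received word that are matched to the codewords. These sets and the bound on their intersections are due to Liu, Tjuawinata, and Xing~\cite{LTX}. The closest proof is that of Yang~\cite{Yang}, who turns such sets into a constant-weight code, obtains a stronger bound, and recovers the result of~\cite{HY} from Johnson's theorem. Our proof condenses this route and claims no new idea. It needs no normalization of the lengths, no auxiliary code, and no cited bound.

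To our knowledge, the counterexamples with exponential lists over a fixed alphabet are new. Yang~\cite[Theorem~5.1]{Yang} proves tightness of the constant-weight bound over alphabets that grow with the length, and notes that this does not cover fixed $q$. Our construction adapts two known ideas. Words that oscillate at very different scales were used by Bukh and Ma~\cite{BM}, and their list decoding was studied in~\cite{GHS}. Concatenating such words with a large-alphabet code is due to Bukh, Guruswami, and H{\aa}stad~\cite{BGH}, and our weights are a variant of their notion of span.

Section~\ref{sec:prelim} fixes the notation and states the claim. Section~\ref{sec:upper} contains the short proof, Section~\ref{sec:disc} discusses where the original argument breaks down, and Section~\ref{sec:lower} constructs the large lists.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Definitions}
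We write $|x|$ for the length of a word $x$, $x^m$ for its $m$-fold repetition, and $[1,m]$ for $\{1,\dots,m\}$. A \emph{substring} is a subsequence formed by consecutive symbols, and a \emph{run} is a maximal constant substring. If $\LCS(x,y)$ is the length of a longest common subsequence of $x$ and $y$, their Levenshtein distance is
\begin{equation}\label{eq:lcs}
\dL(x,y)=|x|+|y|-2\LCS(x,y).
\end{equation}

Section~\ref{sec:lower} uses two standard facts. First, adding a common prefix or suffix does not change $\dL$. Second, an optimal alignment can be cut anywhere: if $y=y_1\cdots y_p$, then $x=x_1\cdots x_p$ for some possibly empty words $x_h$ with $\dL(x,y)=\sum_h\dL(x_h,y_h)$.

Throughout, $\mathcal C$ is a code of length $n\ge1$ and minimum Levenshtein distance $d$ over an alphabet of size $q\ge2$. For a radius $\tau\ge0$ and a received length $N$, the maximum list size is
\[
\ell\triangleq\max_{|r|=N}\big|\{c\in\mathcal C:\dL(c,r)\le\tau\}\big| .
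\]
We put $\Delta\triangleq N-n$ and $\eta\triangleq\frac{q}{q+1}(n+N)$.

\subsection{The Claimed Bound}
\begin{claim}[{\cite[Theorem~1]{WZ}}; false in general]\label{claim}
Let $\tau$ be an integer with $|\Delta|\le\tau<d\le n+N$. If
\begin{equation}\label{eq:radius}
\tau<\eta-\sqrt{\eta(\eta-d)},
\end{equation}
then
\begin{equation}\label{eq:claim}
\ell\le\frac{d(n+N)}{\frac{q+1}{q}\tau^2-(2\tau-d)(n+N)} .
\end{equation}
\end{claim}

Squaring shows that \eqref{eq:radius} holds exactly when $d\le\eta$, $\tau<\eta$, and the denominator in \eqref{eq:claim} is positive. The \emph{alphabet-free version} \cite[Corollary~1]{WZ} replaces $\frac{q+1}{q}$ by $1$, and hence $\eta$ by $n+N$.

\section{Corrected Johnson-like Upper Bound}\label{sec:upper}
\begin{theorem}[Corrected Bound]\label{thm:upper}
Over any alphabet, if $N\ge1$ and $0\le\tau\le n+N$, then
\begin{equation}\label{eq:upper}
\ell\left(\frac{(\tau+\Delta)^2}{2N}-(2\tau-d)\right)\le d .
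\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $c_1,\dots,c_\ell$ be the codewords within distance $\tau$ of $r$, where we may assume $\ell\ge1$. Let $S_i\subseteq[1,N]$ be the positions of $r$ used by a longest common subsequence of $r$ and $c_i$. By \eqref{eq:lcs},
\[
|S_i|\ge s\triangleq\frac{n+N-\tau}{2}=N-\frac{\tau+\Delta}{2}.
\]
The positions in $S_i\cap S_j$ spell a common subsequence of $c_i$ and $c_j$, so $|S_i\cap S_j|\le n-\dL(c_i,c_j)/2$. If position $k$ lies in $\nu_k$ of the sets, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\frac{(\ell s)^2}{N}\le\sum_k\nu_k^2=\sum_{i,j}|S_i\cap S_j|\le\ell^2n-\ell(\ell-1)\frac d2 .
\end{equation}
Thus $\ell\,(2s^2/N-2n+d)\le d$, and substituting the value of $s$ yields \eqref{eq:upper}.
\end{IEEEproof}

The same lines give the exact constant of \cite[Lemma~1]{HY}. There, $\tau=\epsilon+\delta$ and $\Delta=\epsilon-\delta$ for $\epsilon$ insertions and $\delta$ deletions, so $s=n-\delta$. Shrink each $S_i$ to size $s$. The terms with $i=j$ in \eqref{eq:cs} then sum to $\ell s$, and the right-hand side of \eqref{eq:upper} improves to $d-2\delta$.

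\begin{corollary}[Cases in Which the Claim Holds]\label{cor:true}
Claim~\ref{claim} holds whenever $N\ge1$ and
\begin{equation}\label{eq:suff}
\frac{(\tau+\Delta)^2}{2N}\ge\frac{\tau^2}{\eta}.
\end{equation}
In particular, it holds
\begin{enumerate}
\item[(i)] if $\Delta\ge\tau/q$;
\item[(ii)] if $\Delta=\rho\tau$ for a fixed $\rho>\rho_q$, and $\tau/n$ is small enough in terms of $\rho$ and $q$.
\end{enumerate}
The alphabet-free version holds if $\Delta\ge0$.
\end{corollary}

\begin{IEEEproof}
Inequality \eqref{eq:claim} reads $\ell\,(\tau^2/\eta-(2\tau-d))\le d$, so it follows from \eqref{eq:upper} and \eqref{eq:suff}. If $\Delta\ge0$, then $2N=n+N+\Delta$ and $\tau\le n+N$ give
\[
\frac{(\tau+\Delta)^2}{2N}\ge\frac{\tau(\tau+\Delta)}{n+N}.
\]
This proves (i) and the alphabet-free statement. For $\Delta=\rho\tau$ and $\tau>0$, condition \eqref{eq:suff} becomes
\[
(1+\rho)^2\ge\Big(1+\frac1q\Big)\Big(1+\frac{\rho\tau}{n+N}\Big),
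\]
which proves (ii).
\end{IEEEproof}

\section{Discussion of the Claimed Bound}\label{sec:disc}
\subsection{A Counterexample of Length Two}
\begin{example}\label{ex}
Let $q\ge3$ and let $\mathcal C$ consist of all words of length $n=2$, so that $d=2$. Take the one-letter word $r=0$ and $\tau=1$. Then $\eta=3q/(q+1)>2$, and the denominator in \eqref{eq:claim} equals $(q+1)/q$. All hypotheses of Claim~\ref{claim} hold, and it asserts
\[
\ell\le\frac{6q}{q+1}.
\]
However, $2q-1$ codewords contain a zero, and $2q-1>6q/(q+1)$. For $q=3$, the list is $\{00,01,02,10,20\}$ and the claimed bound is $4.5$.
\end{example}

The example also exposes an invalid step. The proof in~\cite{WZ} bounds the distance of two codewords by a number of events, and counts one event when different symbols are deleted from them at the same position. The pair $10,\,20$ has just this one event, but its distance is two.

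\subsection{Only Insertions or Only Deletions}
For insertions only, we have $\Delta=\tau$. The proof of Corollary~\ref{cor:true}(i) then shows that \eqref{eq:claim} holds whenever its denominator is positive, as stated in \cite[Corollary~3]{WZ}.

For deletions only, we have $\Delta=-\tau$, and Theorem~\ref{thm:upper} gives nothing beyond unique decoding. Hayashi and Yasunaga~\cite[Section~4.1]{HY} asked for a Johnson-type bound in this case. Lemma~\ref{lem}(a) below limits what is possible. For any $\gamma>0$, it gives binary codes with exponentially large lists after $\tau=n/3$ deletions, although $\tau\le(1+\gamma)d/2$. Appending ones to all words extends this to every rational ratio $\tau/n\in(0,1/3]$.

\section{A Lower Bound for List Decoding of Binary Codes}\label{sec:lower}
Let $\gamma>0$ be fixed, and let $\tau$ and $N$ be of order $n$. Theorem~\ref{thm:upper} gives $\ell=O(1)$ if
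\[
2N(2\tau-d)\le(\tau+\Delta)^2-\gamma\tau^2 .
\]
The next theorem shows that lists can be exponential, even for binary codes, if the sign of $\gamma$ is reversed. The ratio $\tau/n$ is determined by the construction and cannot be prescribed.

\begin{theorem}[Exponential Lists]\label{thm:lower}
Fix a rational $\rho\in[-1,1]$ and $\gamma>0$. For infinitely many $n$, there are a binary code of length $n$ with $2^{\Omega(n)}$ codewords, an integer $\tau=\Theta(n)$, and a binary word $r$ of length $N=n+\rho\tau$ such that all codewords are within distance $\tau$ of $r$, $\min\{n,N\}\ge2\tau$, and
\begin{equation}\label{eq:lower}
0\le2\max\{n,N\}\,(2\tau-d)\le(\tau+\Delta)^2+\gamma\tau^2 .
\end{equation}
The implied constants depend only on $\rho$ and $\gamma$.
\end{theorem}

We first build one code for deletions and one for insertions.

\begin{lemma}\label{lem}
Let $a\ge3$ be an integer and $\alpha=1/a$. There is an even integer $t_0>0$ such that, for every $k\ge1$ and $t=kt_0$, there exist
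\begin{enumerate}
\item[(a)] $2^k$ binary words of length $3t$ that contain $1^{2t}$ as a subsequence and have pairwise distance at least $(2-\alpha^2)t$;
\item[(b)] $2^k$ subsequences of $(01)^{(a+1)t/2}$ that have length $at$ and pairwise distance at least $(2-2\alpha-3\alpha^2)t$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $m\ge1$, define a word $P_m$ with a weight in $[0,1]$ at each position:
\begin{enumerate}
\item[(a)] $P_m=0^{2m}\cdot1^{4m}$, with weights $1$ and $0$ on the two displayed segments;
\item[(b)] $P_m=0^m\cdot(01)^{(a-1)m}\cdot1^m$, with weights $1-2\alpha$, $\alpha^2$, and $1-2\alpha$ on the three displayed segments.
\end{enumerate}
Substrings and concatenations inherit these weights, and $w(x)$ denotes the total weight of $x$. Put
\[
K=26a^3,\qquad Q=64^K,\qquad t_0=2K^Q .
\]
For $j\in[1,Q]$, let the \emph{block} $B_j$ consist of $K^{Q-j}$ copies of $P_{K^j}$. All blocks have length $M=|P_1|K^Q$. For $u\in[1,Q]^k$, put $B_u=B_{u_1}\cdots B_{u_k}$.

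In case (a), $B_u$ has length $3t$, exactly $2t$ ones, and weight $t$. In case (b), $P_m$ is a subsequence of $(01)^{(a+1)m}$. Hence $B_u$ is a subsequence of $(01)^{(a+1)t/2}$, and it has length $at$ and weight $(1-\alpha-\alpha^2)t$. In both cases, it suffices to find $2^k$ words $u$ such that any two of them satisfy
\begin{equation}\label{eq:goal}
\dL(B_u,B_v)\ge w(B_u)+w(B_v)-\alpha^2t .
\end{equation}

\emph{Step 1: one segment.} Let $x$ be a possibly empty power of $P_m$, and let $y$ be a substring of one segment of some $P_{m'}$. We show that
\begin{equation}\label{eq:step1}
\dL(x,y)\ge w(x)+w(y).
\end{equation}

In case (a), $x$ has $w(x)=|x|/3$ zeros. If $y$ consists of ones, then $w(y)=0$ and all these zeros must be deleted. If $y$ consists of zeros, then $\LCS(x,y)\le|x|/3$, so $\dL(x,y)\ge|x|/3+|y|$.

In case (b), $w(x)=(\alpha-\alpha^2-\alpha^3)|x|$. Moreover, $x$ has $|x|/2$ symbols of each kind and $(1-\alpha)|x|$ runs. If $y$ lies in an outer segment, then
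\[
\LCS(x,y)\le\min\{|x|/2,|y|\}\le(1-\alpha)|x|/2+\alpha|y| ,
\]
so $\dL(x,y)\ge\alpha|x|+(1-2\alpha)|y|$, as required.

If $y$ lies in the alternating segment, let $z$ be a longest common subsequence of $x$ and $y$. It has at most $(1-\alpha)|x|$ runs. Between two equal adjacent symbols of $z$, some symbol of $y$ is skipped. Hence $|y|\ge2|z|-(1-\alpha)|x|$, that is, $\dL(x,y)\ge\alpha|x|$. We also have $\dL(x,y)\ge|y|-|x|$. Adding these two bounds with coefficients $1-\alpha^2$ and $\alpha^2$ gives \eqref{eq:step1}.

\emph{Step 2: two different blocks.} Let $x$ and $y$ be substrings of $B_i$ and $B_j$, where $i<j$. Cut $y$ at the ends of segments into at most $3K^{Q-j}$ parts, and cut $x$ accordingly along an optimal alignment. Each part of $x$ becomes a power of $P=P_{K^i}$ after trimming at most $2|P|$ symbols from its ends. Trimming changes both the distance and the weight by at most $2|P|$. Since $|P|=MK^{i-Q}$, summing \eqref{eq:step1} over the parts gives
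\begin{equation}\label{eq:step2}
\dL(x,y)\ge w(x)+w(y)-12M/K .
\end{equation}

\emph{Step 3: the outer code.} A \emph{staircase} is a sequence of $2k-1$ cells $(i,j)$ from $(1,1)$ to $(k,k)$ in which each step increases one coordinate by one. Given $u,v\in[1,Q]^k$, call the cell $(i,j)$ \emph{bad} if $u_i=v_j$.

Choose $2^k$ words of $[1,Q]^k$ independently and uniformly. For two of them and a fixed staircase, each step exposes a new letter, so the cells are bad independently with probability $1/Q$. A given set of at least $k/K$ cells is therefore entirely bad with probability at most $Q^{-k/K}=64^{-k}$. There are fewer than $4^k$ pairs of words, fewer than $4^k$ staircases, and fewer than $4^k$ subsets of each staircase. By the union bound, we can fix the words so that, for any two of them, every staircase has fewer than $k/K$ bad cells.

Let $u,v$ be two of these words. Read an optimal alignment of $B_u$ and $B_v$ from left to right, and cut it at each of the $2k-2$ boundaries between blocks. This gives $2k-1$ pairs $(x,y)$ of possibly empty substrings, whose block positions form a staircase and whose distances sum to $\dL(B_u,B_v)$. In a bad cell we use $\dL(x,y)\ge0\ge w(x)+w(y)-2M$, and in every other cell we use \eqref{eq:step2}. Since $kM\le at$, the total loss is at most
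\[
\frac kK\cdot2M+2k\cdot\frac{12M}{K}\le\frac{26at}{K}=\alpha^2t .
\]
This proves \eqref{eq:goal}. The resulting distances are positive, so the $2^k$ words are distinct.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $a\ge\max\{3,36/\gamma\}$, and take $\alpha$ and $t_0$ from Lemma~\ref{lem}. Let $\tau$ be any positive integer for which
\[
\epsilon=\frac{(1+\rho)\tau}{2}\quad\text{and}\quad\delta=\frac{(1-\rho)\tau}{2}
\]
are multiples of $t_0$. Take words $x_i$ from Lemma~\ref{lem}(b) with $t=\epsilon$, and words $y_i$ from Lemma~\ref{lem}(a) with $t=\delta$. If $\epsilon$ or $\delta$ is zero, let the corresponding words be empty. For $2^{\Omega(\tau)}$ indices $i$, we can then define
\[
c_i=x_i\,0^\tau1^\tau\,y_i,\qquad r=(01)^{(a+1)\epsilon/2}\,0^\tau1^\tau\,1^{2\delta}.
\]
The lengths are $n=a\epsilon+2\tau+3\delta$ and $N=(a+1)\epsilon+2\tau+2\delta$. Thus $\Delta=\epsilon-\delta=\rho\tau$, $\tau=\Theta(n)$, and $\min\{n,N\}\ge2\tau$. Each $c_i$ turns into $r$ by $\epsilon$ insertions and $\delta$ deletions. Hence $\dL(c_i,r)\le\tau$ and $\dL(c_i,c_j)\le2\tau$.

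Consider an optimal alignment of $c_i$ and $c_j$, and the midpoint of the separator $0^\tau1^\tau$. Suppose that a symbol left of the midpoint in one word is matched to a symbol right of it in the other. The two symbols are equal, so they do not both lie in the separators, and their positions differ by more than $\tau$. Then more than $\tau$ symbols are unmatched on each side of this match, which contradicts $\dL(c_i,c_j)\le2\tau$. The alignment therefore splits at the midpoint, and for $i\ne j$,
\begin{align*}
\dL(c_i,c_j)&=\dL(x_i,x_j)+\dL(y_i,y_j)\\
&\ge2\tau-2\alpha\epsilon-3\alpha^2\tau .
\end{align*}
Since $\max\{n,N\}\le a\epsilon+5\tau$, $\epsilon\le\tau$, and $\alpha\le1/3$, we obtain
\begin{align*}
2\max\{n,N\}(2\tau-d)&\le2(a\epsilon+5\tau)(2\alpha\epsilon+3\alpha^2\tau)\\
&\le4\epsilon^2+36\alpha\tau^2 .
\end{align*}
Finally, $2\epsilon=\tau+\Delta$ and $36\alpha\le\gamma$, which gives \eqref{eq:lower}.
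\end{IEEEproof}

\begin{corollary}[Cases in Which the Claim Fails]\label{cor:false}
Let $q\ge2$ and let $\rho\in[-1,\rho_q)$ be rational. For infinitely many $n$, there is a $q$-ary code using only two symbols that satisfies all hypotheses of Claim~\ref{claim} with $\Delta=\rho\tau$. Its maximum list size is $2^{\Omega(n)}$, while the right-hand side of \eqref{eq:claim} is $O(1)$. The alphabet-free version fails in the same way for every rational $\rho\in[-1,0)$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:lower} with
\[
2\gamma=1+\frac1q-(1+\rho)^2>0 .
\]
By \eqref{eq:lower}, we have $d\le2\tau$ and
\[
(n+N)(2\tau-d)\le\Big(1+\frac1q-\gamma\Big)\tau^2 .
\]
Hence the denominator in \eqref{eq:claim} is at least $\gamma\tau^2$. Since $n+N\ge4\tau$, the same inequality gives $2\tau-d\le3\tau/8$, and moreover $\eta\ge8\tau/3$. Thus $|\Delta|\le\tau<d<\eta<n+N$, and all hypotheses hold. The claimed bound is at most $2(n+N)/(\gamma\tau)=O(1)$, whereas the list around $r$ contains all $2^{\Omega(n)}$ codewords. For the alphabet-free version, replace $1/q$ by $0$ throughout.
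\end{IEEEproof}

\end{document}
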